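\documentclass[11pt,leqno]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{A short convergence proof for multi-marginal optimal transport \\ with maximum mean discrepancy penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nakano and Saito approximate the multi-marginal Monge problem by neural networks, with the marginal constraints replaced by maximum mean discrepancy penalties.
Their main theorem says that the weighted penalty of an almost optimal network tends to zero as the weights tend to infinity.
We give a short direct proof under fewer assumptions.
The penalized value is a bounded monotone function of the weights, and halving the weights, a device familiar from the theory of viscosity solutions, gives the theorem in one inequality.
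The proof needs no optimal transport map, no kernel estimate, and no subsequence.
\end{abstract}

\section{Introduction}\label{sec:1}

The purpose of this note is to simplify the proof of the convergence theorem of Nakano and Saito \cite[Theorem 1]{nak-sai:2025}, which concerns the following problem.
Fix Borel probability measures $\mu_1,\ldots,\mu_N$ on $\mathbb{R}^d$, and write $f\sharp\mu_1$ for the law of a Borel map $f$ under $\mu_1$.
Call a tuple $T=(T_1,\ldots,T_N)$ of Borel maps $\mathbb{R}^d\to\mathbb{R}^d$ \emph{admissible} if $T_1=\mathrm{id}$ and $T_i\sharp\mu_1=\mu_i$ for all $i$.
The quadratic multi-marginal Monge problem is to minimize
\begin{equation}
\label{eq:1}
 M(T)=\int_{\mathbb{R}^d}c(T_1(x),\ldots,T_N(x))\,\mu_1(dx),\qquad c(x_1,\ldots,x_N)=\sum_{i<j}|x_i-x_j|^2,
\end{equation}
over admissible tuples.
In \cite{nak-sai:2025} the maps are neural networks, and each constraint is replaced by a large multiple of a squared maximum mean discrepancy (MMD).
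The theorem states that, along almost minimizers, these penalties vanish in the limit even with their large weights included.

The proof in \cite{nak-sai:2025} has two parts.
The first takes the optimal map of Gangbo and \'Swi\k{e}ch \cite{gan-swi:1998}, approximates it by networks, and controls the penalty through Lipschitz estimates for auxiliary kernels.
The second argues by contradiction, with nested subsequences and two indices chosen subject to several inequalities.
That argument was adapted from the theory of penalty functions by Nakano \cite{nak:2023} for Schr\"odinger bridges.
It is used for two marginals in \cite{sai-nak:2025}, and the recent work \cite{nak:2026} on a continuum of marginals follows the same scheme.
We know of no other proof of the theorem in the literature.

Our proof is simpler in three respects:
(i) an arbitrary admissible tuple, given by a quantile formula, replaces the optimal one, so no optimal transport theory is used;
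(ii) the kernel estimates disappear, because convergence in $L^2$ implies convergence in law;
(iii) the contradiction argument is replaced by a single comparison of the weights $\lambda$ and $\lambda/2$.
The tools themselves are classical.
In particular, (iii) is the device behind the penalization lemma of Crandall, Ishii and Lions \cite[Lemma 3.1 and Proposition 3.7]{cra-etal:1992}, used here with a vector of weights and written out in full.
Our contribution is the observation that these tools suffice.

Section~\ref{sec:2} recalls the MMD, and Section~\ref{sec:3} sets up the penalized problem.
Section~\ref{sec:4} proves the theorem.
It ends with a corollary on the convergence of the maps and of their costs; the latter was left open in \cite{nak-sai:2025}.

\section{Hilbert space embeddings of probability measures}\label{sec:2}

Write $\mathcal{P}(\mathbb{R}^d)$ for the Borel probability measures on $\mathbb{R}^d$.
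Throughout, $K$ is a bounded, continuous, symmetric, positive definite kernel on $\mathbb{R}^d$, with reproducing kernel Hilbert space $\mathcal{H}$.
The associated MMD is
\[
 \gamma_K(\mu,\nu)=\sup_{\|f\|_{\mathcal{H}}\le 1}\left|\int_{\mathbb{R}^d}f\,d\mu-\int_{\mathbb{R}^d}f\,d\nu\right|,\quad \mu,\nu\in\mathcal{P}(\mathbb{R}^d);
\]
see \cite{sri-etal:2010}.
The only property of $\gamma_K$ that we use is the hypothesis (A3) below.

\section{The penalty method}\label{sec:3}

Fix a depth $L\ge 1$ and a continuous activation function $\sigma:\mathbb{R}\to\mathbb{R}$, acting on vectors coordinatewise.
Let $\mathcal{N}$ consist of the networks
\[
 A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\mathbb{R}^d\to\mathbb{R}^d,
\]
where the $A_\ell$ are affine and the hidden layers have arbitrary widths.
Put $\mathcal{N}^*=\{\mathrm{id}\}\times\mathcal{N}^{N-1}$.
For weights $\lambda=(\lambda_2,\ldots,\lambda_N)\in(0,\infty)^{N-1}$, the penalized cost and its value are
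\[
 M_\lambda(T)=M(T)+\sum_{i=2}^N\lambda_i\,\gamma_K(T_i\sharp\mu_1,\mu_i)^2,\qquad
 v(\lambda)=\inf_{T\in\mathcal{N}^*}M_\lambda(T).
\]
We allow $M(T)=+\infty$.
With $\|\cdot\|$ the norm of $L^2(\mu_1)=L^2(\mu_1;\mathbb{R}^d)$, the cost \eqref{eq:1} reads
\begin{equation}
\label{eq:2}
 M(T)=\sum_{i<j}\|T_i-T_j\|^2.
\end{equation}

\section{Convergence result}\label{sec:4}

The hypotheses of \cite{nak-sai:2025}, with their original labels, are the following.
\begin{enumerate}
\item[(A1)] Every $\mu_i$ has a finite second moment and gives no mass to $(d-1)$-rectifiable sets.
\item[(A2)] The kernel $K$ is bounded and Lipschitz.
\item[(A3)] $\gamma_K$ is a metric inducing the weak topology of $\mathcal{P}(\mathbb{R}^d)$.
\item[(A4)] The activation $\sigma$ is continuous, non-constant, and of at most quadratic growth.
\item[(A5)] Every element of $L^2(\mu_1)$ is a $\|\cdot\|$-limit of elements of $\mathcal{N}$.
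\end{enumerate}

For $h\in(0,1)$, let $\varepsilon^h>0$ and $\lambda^h\in(0,\infty)^{N-1}$ satisfy $\varepsilon^h\to 0$ and $\min_i\lambda_i^h\to\infty$ as $h\searrow 0$.
Let $T^h\in\mathcal{N}^*$ be any tuple with
\begin{equation}
\label{eq:3}
 M_{\lambda^h}(T^h)\le v(\lambda^h)+\varepsilon^h.
\end{equation}

The next statement is \cite[Theorem 1]{nak-sai:2025}, with (A2) and (A4) removed from the hypotheses.

\begin{thm}
\label{thm:1}
Under $(A1)$, $(A3)$ and $(A5)$,
\begin{equation}
\label{eq:4}
 \lim_{h\searrow 0}\sum_{i=2}^N\lambda_i^h\,\gamma_K(T_i^h\sharp\mu_1,\mu_i)^2=0.
\end{equation}
Consequently $T_i^h\sharp\mu_1\to\mu_i$ weakly as $h\searrow 0$, for $i=2,\ldots,N$.
\end{thm}

\begin{rem}
From (A1) the proof uses only the second moments and the fact that $\mu_1$ has no atoms.
From the cost it uses only that $M$ is nonnegative, and finite and continuous on $L^2(\mu_1)^N$.
It therefore also covers discrete targets, and the cost $|x_1-x_2|^2+|x_2-x_3|^2$ used in the experiments of \cite{nak-sai:2025}.
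\end{rem}

\begin{proof}[Proof of Theorem $\ref{thm:1}$]
Step (i). We show that $v^*:=\sup_\lambda v(\lambda)$ is finite.
Since $\mu_1$ has no atoms, the usual quantile construction gives an admissible tuple $S$.
Namely, take a bijection $\phi:\mathbb{R}^d\to\mathbb{R}$ with $\phi$ and $\phi^{-1}$ Borel \cite[Theorem 15.6]{kec:1995}.
The distribution function $F$ of $\phi\sharp\mu_1$ is continuous, so $F\circ\phi$ is uniform on $[0,1]$ under $\mu_1$.
For $i\ge 2$ put $S_i=\phi^{-1}\circ Q_i\circ F\circ\phi$, where $Q_i$ is the quantile function of $\phi\sharp\mu_i$, set to $0$ at the two endpoints.

Each $S_i$ has law $\mu_i$, hence lies in $L^2(\mu_1)$.
By (A5) there are $G^n\in\mathcal{N}^*$ with $\|G_i^n-S_i\|\to 0$ for all $i$, and then $M(G^n)\to M(S)$ by \eqref{eq:2}.
Convergence in $L^2$ implies convergence in law, so $\gamma_K(G_i^n\sharp\mu_1,\mu_i)\to 0$ by (A3).
Thus, for every $\lambda$,
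\begin{equation}
\label{eq:5}
 0\le v(\lambda)\le\lim_{n\to\infty}M_\lambda(G^n)=M(S)<\infty.
\end{equation}

Step (ii). The function $v$ is nondecreasing in each weight, and $\lambda^h/2$ eventually exceeds any fixed $\lambda$ in every coordinate.
Hence $v(\lambda^h/2)\to v^*$.
By \eqref{eq:3} we have $M_{\lambda^h}(T^h)\le v^*+\varepsilon^h<\infty$, and so
\[
 \frac12\sum_{i=2}^N\lambda_i^h\,\gamma_K(T_i^h\sharp\mu_1,\mu_i)^2
 =M_{\lambda^h}(T^h)-M_{\lambda^h/2}(T^h)
 \le v^*+\varepsilon^h-v(\lambda^h/2)\longrightarrow 0.
\]
This is \eqref{eq:4}. Since $\lambda_i^h\to\infty$, the weak convergence follows from (A3).
\end{proof}

The rest of this section is a complement and plays no part in the proof above.
It relies on the theorem of Gangbo and \'Swi\k{e}ch \cite{gan-swi:1998}:
under (A1), the integral $\int c\,d\pi$ has a unique minimizer $\pi^*$ among the probability measures $\pi$ on $(\mathbb{R}^d)^N$ with marginals $\mu_1,\ldots,\mu_N$,
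and $\pi^*=T^*\sharp\mu_1$ for an admissible tuple $T^*$.
In particular, $T^*$ solves the Monge problem.

\begin{cor}
\label{cor:2}
Under $(A1)$, $(A3)$ and $(A5)$, we have $M(T^h)\to M(T^*)$ and $\|T_i^h-T_i^*\|\to 0$ for every $i$, as $h\searrow 0$.
\end{cor}

\begin{rem}
For $N=2$, with minimization over all Borel maps, convergence of the cost is proved by duality in \cite[Theorem 2.1]{sai-nak:2025}.
Analogues of both conclusions for velocity fields are in \cite[Theorem 2]{nak:2026}, where weak $L^2$ convergence is also upgraded to strong convergence.
Step (i) below is the standard stability argument for optimal plans.
\end{rem}

\begin{proof}[Proof of Corollary $\ref{cor:2}$]
Step (i). Fix a sequence $h_n\to 0$ and write $T^n=T^{h_n}$, $\pi^n=T^n\sharp\mu_1$.
The bound \eqref{eq:5} holds for any admissible $S$. Taking $S=T^*$ and using \eqref{eq:3}, we get
\begin{equation}
\label{eq:6}
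 \int c\,d\pi^n=M(T^n)\le M(T^*)+\varepsilon^{h_n}.
\end{equation}
By Theorem~\ref{thm:1} the marginals of $\pi^n$ converge weakly to $\mu_1,\ldots,\mu_N$.
So $\{\pi^n\}$ is tight, and each of its limit points has these marginals.
Since $c$ is continuous and nonnegative, $\pi\mapsto\int c\,d\pi$ is weakly lower semicontinuous.
By \eqref{eq:6}, every limit point is therefore a minimizer, whence $\pi^n\to\pi^*$.
Lower semicontinuity and \eqref{eq:6} now give $M(T^n)\to M(T^*)$.

Step (ii). As $\|T_i^n-\mathrm{id}\|^2\le M(T^n)$, the sequence $\{T_i^n\}_n$ is bounded in $L^2(\mu_1)$.
Let $g:\mathbb{R}^d\to\mathbb{R}^d$ be bounded and continuous.
The continuous function $g(x_1)^{\mathsf{T}}x_i$ has bounded second moments under the $\pi^n$, so it is uniformly integrable with respect to them.
Hence $\langle g,T_i^n\rangle\to\langle g,T_i^*\rangle$, where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mu_1)$.
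Such $g$ are dense, so $T_i^n\to T_i^*$ weakly in $L^2(\mu_1)$.
Finally, by \eqref{eq:2} and $T_1^n=T_1^*$,
\begin{align*}
 \sum_{j=2}^N\|T_j^n-T_j^*\|^2&\le M(T^n-T^*)\\
 &=M(T^n)-2\sum_{i<j}\langle T_i^n-T_j^n,\,T_i^*-T_j^*\rangle+M(T^*)\longrightarrow 0. \qedhere
\end{align*}
\end{proof}

\end{document}
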